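# A general tensor of large balanced format is determined by its $r$-singular values, from $r=2$ up to a fraction of the generic rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-singular values of a tensor encode the critical values of its rank-$r$ least-squares approximation problem. Fix an order $d\ge 3$, and consider balanced formats whose largest side $n$ is sufficiently large. We prove that, for any single $r$ with $2\le r\le\varepsilon n^{d-1}$, the complex $r$-singular values of a general tensor determine it up to orthogonal changes of bases and permutations of factors. The constant $\varepsilon>0$ depends only on the order and on the balance. The main step is to find all equations of degree at most two satisfied by the critical rank-$r$ approximations.

## 1. Introduction

The singular values of a matrix give the errors of its best low-rank approximations, and they also determine the matrix up to orthogonal changes of bases. For tensors of higher order, best approximations of different ranks are not obtained from one another by deflation [14, 17]. Qi and Comon [14] therefore attached a separate set of $r$-singular values to each rank $r$. We ask how much of the tensor one such set retains. The question is made precise after some definitions.

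**1.1. Definitions and notation.** Let $d\ge3$, $V_i=\mathbb C^{n_i}$, $V=V_1\otimes\cdots\otimes V_d$, $N=\dim V$ and $n=\max_i n_i$. All spaces carry the standard symmetric bilinear form $\langle\,,\rangle$. For $x=(x_1,\dots,x_d)$ and $T\in V$, put
$$p(x)=x_1\otimes\cdots\otimes x_d,\qquad T_i(x)=\langle T,\otimes_{l\ne i}x_l\rangle\in V_i .$$
Let $X$ be the manifold of nonzero decomposable tensors. "General" means outside a proper algebraic subset.

**Definition 1.** A tuple $(P_1,\dots,P_r)\in X^r$ with sum $y$ is *critical* for $T$ if it is a critical point of $\langle T-y,T-y\rangle$, that is, if $T-y$ is orthogonal to the tangent space of $X$ at each $P_a$. In that case $\langle T,y\rangle=\langle y,y\rangle$, and any $\lambda$ with $\lambda^2=\langle y,y\rangle$ is an *$r$-singular value* of $T$.

For $\lambda\ne0$ this is the notion of [14, Definition 17]. The squared approximation error is $\langle T,T\rangle-\lambda^2$. Splitting a term in two turns a critical tuple into a longer one, so values of lower rank reappear in Definition 1. The next definition discards such tuples.

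**Definition 2.** A critical tuple with terms $P_a=p(x^a)$ is *regular* if:

1. the tangent spaces of $X$ at the $P_a$ are linearly independent;
2. the Hessian of $\langle T-y,T-y\rangle$ on $X^r$ is nondegenerate;
3. for each $i$, the Gram matrix of the $r$ tensors $\otimes_{l\ne i}x^a_l$ is invertible.

We write $Z_r(T)$ for the finite set of sums of regular critical $r$-tuples, and call the corresponding $r$-singular values regular.

By the implicit function theorem, regular tuples persist under small perturbations of $T$. If $T$ is general and the $r$-th secant variety of $X$ is proper and has dimension $r\dim X$, then $Z_r(T)$ is the set of critical points on that variety in the sense of [4]. The polynomial
$$\varphi_r(T;t)=\prod_{y\in Z_r(T)}\big(t-\langle y,y\rangle\big)$$
is then, up to normalization and the substitution $t\mapsto\langle T,T\rangle-t$, the ED polynomial of [11].

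**Definition 3.** Let $0<\delta<1$. The format is *$\delta$-balanced* if
$$n_i\ge\delta n\qquad\text{and}\qquad n_i\le(1-\delta)\sum_{l\ne i}n_l\qquad\text{for all } i .$$
Two tensors are *equivalent* if they lie in one orbit of the group $\mathbf G$ generated by $O(n_1)\times\cdots\times O(n_d)$ and the permutations of factors of equal dimension.

Every cubical format is $\frac12$-balanced. For fixed $d$ and $\delta$, the generic rank of a $\delta$-balanced format is of order $n^{d-1}$.

Let $\mathfrak l$ be the space of operators $g=\sum_i 1\otimes\cdots\otimes g_i\otimes\cdots\otimes1$ on $V$. Let $\mathfrak g$ and $\mathfrak s$ be its skew-symmetric and symmetric parts, and put $c=\dim\mathfrak g=\sum_i\binom{n_i}2$. Since $gP_a$ is tangent to $X$ at $P_a$, the sum $y$ of any critical tuple satisfies
$$\langle gy,\,y-T\rangle=0\qquad\text{for all } g\in\mathfrak l. \tag{1.1}$$
Taking $g\in\mathfrak g$ shows that $y$ lies in the *critical space* $H_T=(\mathfrak gT)^\perp$ of [5]. So does $T$.

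**1.2. Motivation.** Equivalent tensors have the same $r$-singular values. The converse is not formal, even for matrices. For a $2r\times2r$ matrix with squared singular values $s_j$, the squared critical values in rank $r$ are the sums of $r$ of the $s_j$. Replacing each $s_j$ by $\frac1r\sum_k s_k-s_j$ leaves this set of sums unchanged.

For tensors, the rank-one critical points are well understood.

**Theorem 4** (Friedland–Ottaviani [6]; Draisma–Ottaviani–Tocino [5, Theorem 1.1 and Proposition 2.6]). *Assume that $n_i\ge2$ and $n_i-1\le\sum_{l\ne i}(n_l-1)$ for all $i$. A general $T$ has finitely many singular vector tuples. They are simple, their vectors are non-isotropic, and their singular values are nonzero. Moreover $\dim\mathfrak gT=c$, and the corresponding decomposable tensors span $H_T$.*

Turatti [18] studied the recovery of a tensor from its singular *vectors*. Recovery from spectral *values* was studied in [7, 19] for a different notion of eigenvalue, which is not orthogonally invariant; the results there concern the dimension and finiteness of fibres. We know of no earlier result that recovers a tensor from its $r$-singular values with $r\ge2$.

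**1.3. Contributions.** Fix $d\ge3$ and $\delta$. Our main result, Theorem 13, concerns $\delta$-balanced formats with $n$ sufficiently large and ranks $2\le r\le\varepsilon n^{d-1}$. It states that if $T$ is general, and its regular $r$-singular values all occur among the $r$-singular values of an arbitrary tensor $T'$, then $T'$ is equivalent to $T$. Thus, although critical approximations of different ranks are not related by deflation, the critical values in one such rank determine those in every other rank (Corollary 14).

The proof rests on one observation. The gradient of $\frac12\lambda^2$ is the approximation $y$, and $\langle y,y\rangle=\lambda^2$. A local map that preserves all $r$-singular values is therefore an isometry of the orbit space, provided that $Z_r(T)$ lies on no homogeneous quadric of $H_T$. Theorem 12 proves this, in the same range of formats and ranks, by showing that (1.1) gives all the equations of degree at most two on $H_T$.

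Section 2 contains preliminary lemmas, and Section 3 studies block diagonal tensors. Section 4 proves Theorem 12 and states Theorem 13. Section 5 lifts the isometry to an element of $\mathbf G$.

Several ideas have antecedents. Singular vectors of diagonal tensors are described in [16]. Sums of singular tuples that are orthogonal in two factors are studied in [15]. Treating the number of equal coordinates of a symmetric critical point as a continuous parameter appears in [2]. Isometries of orbit spaces of compact groups are studied in [8, 9].

## 2. Regular tuples and general tensors

**Lemma 5.** *Let $V_i=V_i'\oplus V_i''$, $T'\in\otimes_iV_i'$ and $T''\in\otimes_iV_i''$. The union of a regular critical tuple of $T'$ and a regular critical tuple of $T''$, possibly empty, is a regular critical tuple of $T'\oplus T''$.*

*Proof.* The residual lies in $(\otimes_iV_i')\oplus(\otimes_iV_i'')$, so the union is critical. Split the variation of each factor into an *inner* part, lying in the same summand as that factor, and an *outer* part.

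An outer variation in mode $i$ changes $y$ by an element of $V_i''\otimes\bigotimes_{l\ne i}V_l'$ or of $V_i'\otimes\bigotimes_{l\ne i}V_l''$. As $d\ge3$, these $2d$ spaces are orthogonal to each other and to the two pure summands. A second-order variation of a term keeps at least one of its factors, so only its inner part pairs with the residual.

Hence the Hessian is the direct sum of the two given Hessians and of copies of the Gram matrices in Definition 2(3). This gives condition (2). The same splitting gives (1), and the new Gram matrices are block diagonal, which gives (3). □

For $g\in\mathfrak l$, put $\rho(g)=\max_i\min_{\mu\in\mathbb C}\operatorname{rank}(g_i-\mu I)$. Put also $M=N/n$. In $\delta$-balanced formats $M\ge\delta^{d-1}n^2$, so $M/n\to\infty$.

**Lemma 6.** *Let the format be $\delta$-balanced.*

1. *For $\rho\ge1$, the elements with $\rho(g)\le\rho$ form a set of dimension at most $3dn\rho$.*
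2. *Every $g\in\mathfrak l$ satisfies $\operatorname{rank}g\ge\rho(g)M$.*
3. *Every $g\in\mathfrak g$ satisfies $\operatorname{rank}g\le(2d/\delta)\rho(g)M$.*

*Proof.* Each $g_i$ is a scalar plus a matrix of rank at most $\rho$, which gives (1).

For (2), write $g=g_i\otimes1+1\otimes h$ and triangularize $h$. Then $g$ is block triangular, with $N/n_i$ diagonal blocks of the form $g_i+\mu I$.

For (3), an eigenspace of a skew-symmetric matrix with nonzero eigenvalue is isotropic, so it has dimension at most $n_i/2$. Hence $\operatorname{rank}g_i\le2\rho(g)$. □

When the form is nondegenerate on $\mathfrak gT$, we write $\pi_T$ for the orthogonal projection onto $H_T$.

**Lemma 7.** *In a $\delta$-balanced format with $n$ large in terms of $d$ and $\delta$, a general $T$ has the following properties.*

1. *$gT\ne0$ for all nonzero $g\in\mathfrak l$, and the form is nondegenerate on $\mathfrak gT$.*
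2. *The map $\mathfrak g\to H_T$, $g\mapsto\pi_T(gh)$, is injective for all $h\in H_T$ outside a subset of codimension at least two.*

*Proof.* By Lemma 6, the tensors annihilated by some $g$ with $\rho(g)=\rho\ge1$ have codimension at least $\rho(M-3dn)>0$. If $\rho(g)=0$, then $g$ is scalar. The form is positive definite on real tensors, so it is nondegenerate on $\mathfrak gT$ for general $T$. This proves (1).

Put $K=4d/\delta$. Let $g,g'\in\mathfrak g$ be nonzero, with $\rho=\rho(g)$ and $\rho'=\rho(g')\ge K\rho$. The condition $g'T\in\operatorname{Im}g$ has codimension at least $\operatorname{rank}g'-\operatorname{rank}g\ge\rho'M/2$. Such pairs $(g,g')$ depend on at most $6dn\rho'$ parameters, so a general $T$ satisfies none of these conditions. Consequently
$$\dim(\mathfrak gT\cap\operatorname{Im}g)\le3dKn\rho\qquad\text{for all nonzero }g\in\mathfrak g .$$

The left side is the codimension of $H_T+\ker g$. The skew form $\langle g\,\cdot,\cdot\rangle$ therefore has rank at least $\rho(M-6dKn)\ge3dn\rho+2$ on $H_T$. This is also the codimension of $\{h\in H_T:\pi_T(gh)=0\}$. Letting $g$ vary and using Lemma 6(1) gives (2). □

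## 3. Approximations of block diagonal tensors

**Definition 8.** A *block* is either the scalar $1\in\mathbb C\otimes\cdots\otimes\mathbb C$, or a general tensor in a format $b_1\times\cdots\times b_d$ satisfying the hypotheses of Theorem 4. For a block $B$, let $\Xi(B)$ be the set of solutions of
$$B_i(\xi)=\xi_i\qquad(1\le i\le d) \tag{3.1}$$
at which the Jacobian is invertible. For a direct sum of blocks $T=\bigoplus_jB^j$, put $\Xi(T)=\prod_j\Xi(B^j)$. We write $D_k$ for the direct sum of $k$ scalar blocks.

The set $\Xi(B)$ contains $0$ and a rescaling of every singular vector tuple. Indeed, on the lines $\mathbb C\xi_i$ the Jacobian is $J-2I$, where $J$ is the all-ones $d\times d$ matrix. On their orthogonal complements it is invertible because the tuple is simple.

The set $\Xi(B)$ is stable under coordinatewise multiplication by the group
$$\widehat\Sigma=\Big\{(\epsilon_1\zeta,\dots,\epsilon_d\zeta):\ \epsilon_i=\pm1,\ \zeta^{d-2}=\prod_i\epsilon_i\Big\}.$$
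Let $\Sigma$ be its subgroup of sign vectors with product $1$. For $S\subset[d]=\{1,\dots,d\}$, let $\chi_S$ be the character that multiplies the coordinates in $S$.

On $\Sigma$, we have $\chi_S=\chi_{S'}$ exactly when $S'\in\{S,S^c\}$. On $\widehat\Sigma$, we have $\chi_S/\chi_{S^c}=\zeta^{2|S|-2}$, where $\zeta$ runs over all roots of unity of order dividing $2(d-2)$. So two distinct nonempty sets give the same character of $\widehat\Sigma$ only if they are $\{i\}$ and $\{i\}^c$ for some $i$.

**Lemma 9.** *For a block $B$ and a nonempty proper subset $S\subset[d]$, the tensors $\otimes_{l\in S}\xi_l$ with $\xi\in\Xi(B)$ span $\otimes_{l\in S}\mathbb C^{b_l}$.*

*Proof.* The scalar case is clear, and it suffices to treat $S=\{i\}^c$. Put $a_i=0$ and $a_l=1$ for $l\ne i$.

As in [5, Section 3], the singular tuples are the zero scheme of a section of a bundle $E$ on $\prod_l\mathbb P^{b_l-1}$. The Koszul complex resolves their ideal sheaf, and
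$$\textstyle\bigwedge^kE^*(a)=\bigoplus_{k_1+\dots+k_d=k}\ \boxtimes_l\ \Omega^{k_l}(2k_l-k+a_l).$$
It is enough to show that $H^{k-1}(\bigwedge^kE^*(a))=0$ for all $k\ge1$.

Suppose that a Künneth summand with degrees $q_l$, $\sum_l q_l=k-1$, is nonzero. Then $q_j<k_j$ for some $j$. Bott's formula forces $q_j=0$ and $2k_j-k+a_j>k_j$, so $k_j=k$ and $j\ne i$. The other factors are the line bundles $\mathcal O(a_l-k)$.

If $k=1$, the $i$-th factor has no cohomology. If $k\ge2$, all the other factors have negative degree, so
$$k-1=\sum_{l\ne j}(b_l-1)\ge b_j-1\ge k,$$
a contradiction. □

**Lemma 10.** *If $T$ is a direct sum of blocks, then $\dim\mathfrak gT=c$. Moreover $H_T$ is spanned by the tensors $p(\xi)$, $\xi\in\Xi(T)$, and those with $\xi$ supported on at most $d$ blocks suffice.*

*Proof.* Write $V=\bigoplus_\phi V_\phi$, where $\phi$ assigns a block to each mode. An element of $\mathfrak g$ joining two blocks in mode $i$ acts nontrivially on $T$, because the flattenings of a block have full rank by Lemma 9. Different modes and different pairs of blocks give different components $V_\phi$. Together with Theorem 4, this gives $\dim\mathfrak gT=c$.

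By (3.1), each $p(\xi)$ lies in $H_T$. Setting blocks of $\xi$ to zero and using inclusion–exclusion separates the components of $p(\xi)$ according to the image of $\phi$. This proves the reduction to at most $d$ blocks.

Let $f$ be orthogonal to all $p(\xi)$. We may separate the components of $f$ by the image of $\phi$, and then by their characters under one copy of $\widehat\Sigma$ for each block. The only components not separated come in pairs: one has mode $i$ in block $j$ and all other modes in block $j'$, and the other has $j$ and $j'$ exchanged. There are three cases.

- A component within a single block $B^j$ contributes $\sum_i\binom{b_i^j}2$ dimensions to the space of such $f$, by Theorem 4.
- An unpaired component involving several blocks vanishes, by Lemma 9.
- For a pair, let $A^j$ and $C^j$ be the spaces of functions on $\Xi(B^j)$ that are linear in $\xi_i$, respectively multilinear in the other vectors. We have $A^j\subset C^j$ by (3.1). By Lemma 9, the contribution is
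$$\dim\big((A^j\otimes C^{j'})\cap(C^j\otimes A^{j'})\big)=\dim(A^j\otimes A^{j'})=b_i^jb_i^{j'}.$$

These contributions add up to $c$. □

For $\xi\in\Xi(T)$, the number $\nu(\xi)=\langle\xi_i,\xi_i\rangle=\langle T,p(\xi)\rangle$ does not depend on $i$. If it is nonzero, then $y_\xi=\nu(\xi)^{1-d}p(\xi)$ is a critical rank-one approximation of $T$.

The next proposition is the core of the argument. We would like to add any two of the $y_\xi$ and polarize, but such a sum is usually not critical. Additional scalar blocks will be used to cancel the inner products between the two terms.

**Proposition 11.** *Let $T$ be a direct sum of blocks. For all sufficiently large $k$, the following holds. Let $F$ be a polynomial of degree at most two that vanishes on $Z_2(T\oplus D_k)$, and write $F(y)=Q(y,y)+L(y)+F(0)$ with $Q$ symmetric. Then:*

1. *$F(0)=0$, and $F(y_\xi)=0$ for every $\xi\in\Xi(T)$ with $\nu(\xi)\ne0$;*
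2. *there is $g\in\mathfrak s$, acting on the space of $T$, such that $Q(h,h')=\langle gh,h'\rangle$ for all $h,h'\in H_T$.*

*Proof. Step 1: power sums.* The group $\Sigma^k\rtimes S_k$ acts orthogonally on the $k$ added coordinates and fixes $T\oplus D_k$. Averaging $F$ over it does not change $F$ on the space of $T$, so we may assume that $F$ is invariant.

Write $u_{ij}$ for the $j$-th added coordinate of $u_i$. For $(S,S')\ne(\emptyset,\emptyset)$ with $S'\in\{S,S^c\}$, put
$$\sigma_{S,S'}(u,v)=\sum_j\ \prod_{i\in S}u_{ij}\prod_{i\in S'}v_{ij}.$$
The form $Q(p(u),p(v))$ is linear in each of its $2d$ vector arguments. By invariance, it is a sum of terms of the following kind: a product of power sums $\sigma_{S,S'}$ using disjoint sets of arguments, times a multilinear form in the $T$-components of the remaining arguments. To see this, expand in orbit sums of monomials and remove the conditions that indices be distinct by inclusion–exclusion. Similarly, $L(p(u))$ is a multilinear form in the $T$-components plus a multiple of $\sigma_{[d],\emptyset}$.

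Choose such expressions $\widetilde Q$ and $\widetilde L$, with $\widetilde Q$ symmetric. The triple $(\widetilde Q,\widetilde L,F(0))$ belongs to a finite-dimensional space $\mathcal Q$ that does not depend on $k$.

*Step 2: complex multiplicities.* Let $\mathcal T=\{1,2\}\sqcup\Sigma$, and let $m\in\mathbb C^{\mathcal T}$. Consider tuples $x,x'$ of vectors in the spaces $V_i\oplus\mathbb C^{\mathcal T}$. In all inner products and power sums, give the coordinate $\tau$ the weight $m_\tau$. Put
$$G_i=\langle x_i,x_i'\rangle,\quad \nu=\langle x_1,x_1\rangle,\quad\nu'=\langle x_1',x_1'\rangle,\quad w=\nu^{1-d},\quad w'=\nu'^{\,1-d}.$$
Let $R$ be the direct sum of $T$ and one scalar block for each $\tau\in\mathcal T$. Its contractions are taken without weights. Consider the square system, in the unknowns $x,x',\alpha_i,\alpha_i'$,
$$R_i(x)=x_i+\alpha_ix_i',\qquad R_i(x')=x_i'+\alpha_i'x_i, \tag{3.2}$$
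$$\alpha_i=w'\prod_{l\ne i}G_l,\qquad \alpha_i'=w\prod_{l\ne i}G_l. \tag{3.3}$$
Call a solution *admissible* if:

- $\nu\nu'\ne0$, $\nu\nu'\ne G_i^2$ and $\alpha_i\alpha_i'\ne1$ for all $i$;
- the Jacobian of (3.2) with respect to $(x,x')$ is invertible;
- the Jacobian of the whole system is invertible.

The admissible solutions form a variety $\mathcal Y$ that is étale over the space of weights $m$.

Suppose that the $m_\tau$ are nonnegative integers with sum at most $k$. Repeat the coordinate $\tau$ exactly $m_\tau$ times, and put zeros in the remaining added coordinates. We claim that an admissible solution gives a regular critical pair $(wp(x),w'p(x'))$ of $T\oplus D_k$.

Pairing (3.2) with $x_i$ and using (3.3) shows that $\langle x_i,x_i\rangle=\nu$ for all $i$, and likewise for $x'$. Thus (3.2) and (3.3) are the critical equations. The inequalities above give conditions (1) and (3) of Definition 2.

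For condition (2), a vector in the kernel of the Hessian is a first-order deformation of the critical pair. Since $J-2I$ is invertible, we can rescale the factors so that $w\prod_{l\ne i}\langle x_l,x_l\rangle=1$ holds to first order for all $i$, and likewise for $x'$. The deformation then solves the linearization of (3.2)–(3.3) for $T\oplus D_k$. The linearization of (3.2) is block diagonal and invertible; on the zero coordinates this follows from $\alpha_i\alpha_i'\ne1$. So the variations of $x,x'$ are determined by those of $\alpha,\alpha'$. They agree on repeated coordinates and vanish on zero coordinates. They therefore solve the linearized weighted system, and are zero. This proves the claim.

It follows that the function
$$\widetilde F=w^2\widetilde Q(x,x)+2ww'\widetilde Q(x,x')+w'^2\widetilde Q(x',x')+w\widetilde L(x)+w'\widetilde L(x')+F(0)$$
vanishes at every point of $\mathcal Y$ with $m\in\mathbb N^{\mathcal T}$ and $\sum m_\tau\le k$.

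These conditions define a decreasing sequence of subspaces of $\mathcal Q$, which is constant for large $k$. For such $k$, the function $\widetilde F$ vanishes over every $m\in\mathbb N^{\mathcal T}$. The open set $\{\widetilde F\ne0\}\subset\mathcal Y$ has Zariski open image in $\mathbb C^{\mathcal T}$, and this image misses $\mathbb N^{\mathcal T}$. It is therefore empty, and $\widetilde F=0$ on $\mathcal Y$.

*Step 3: orthogonal solutions.* Fix $\xi,\eta\in\Xi(T)$, and write $\mathbf 1=(1,\dots,1)$. Define $x$ and $x'$ by the following table.

| | on $T$ | coordinate $1$ | coordinate $2$ | coordinate $\tau\in\Sigma$ |
|---|---|---|---|---|
| $x$ | $\xi$ | $\mathbf 1$ | $0$ | $\mathbf 1$ |
| $x'$ | $\eta$ | $0$ | $\mathbf 1$ | $\tau$ |

They solve (3.2) with $\alpha=\alpha'=0$, and the Jacobian of (3.2) is invertible. Put
$$\theta=m_1+\sum_{\tau\in\Sigma} m_\tau,\qquad\theta'=m_2+\sum_{\tau\in\Sigma} m_\tau .$$
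These two functions, together with the Fourier coefficients $\sum_{\tau\in\Sigma}m_\tau\chi(\tau)$, are coordinates on $\mathbb C^{\mathcal T}$. Set all Fourier coefficients to zero except those of the $d$ distinct characters $\chi_{\{i\}}$, which we call $\theta_i$. Then
$$\nu=\nu(\xi)+\theta,\qquad\nu'=\nu(\eta)+\theta',\qquad G_i=\langle\xi_i,\eta_i\rangle+\theta_i .$$

For $i\ne l$, let $\mathbb A_{il}$ be the affine space of parameters $(\theta,\theta',\theta_1,\dots,\theta_d)$ with $G_i=G_l=0$. Equation (3.3) holds on $\mathbb A_{il}$. The solution is admissible where all the $G_j$ vanish and $\nu\nu'\ne0$, because the linearization of (3.3) then forces the variations of $\alpha,\alpha'$ to vanish. It is therefore admissible on a dense open subset of $\mathbb A_{il}$, and $\widetilde F=0$ there.

All power sums of $(x,x)$ equal $\theta$. Hence $\widetilde Q(x,x)$ has degree at most $d$ in $\theta$, while $\widetilde L(x)$ and $\widetilde Q(x,x')$ have degree at most one. The same holds with primes exchanged. Letting $\theta,\theta'\to\infty$ gives $F(0)=0$. Letting only $\theta'\to\infty$ gives
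$$w^2\widetilde Q(x,x)+w\widetilde L(x)=0,$$
which at $\theta=0$ proves (1). The primed identity holds as well, so
$$\widetilde Q(x,x')=0\quad\text{on every }\mathbb A_{il}. \tag{3.4}$$

*Step 4: the cross term.* Set $\theta=\theta'=0$. The only power sums of $(x,x')$ that remain are those with $S,S'\in\{\{i\},\{i\}^c\}$ for some $i$, and these equal $\theta_i$. A product of them that uses disjoint arguments and involves two different indices can only contain power sums $\sigma_{\{i\},\{i\}}$. Therefore
$$\widetilde Q(x,x')=\sum_{S\subset[d]}Q_S\prod_{i\in S}\theta_i+\sum_i\kappa_i\theta_i^2 .$$
Here $Q_\emptyset=Q(p(\xi),p(\eta))$. For $|S|\ge2$, the coefficient $Q_S$ is a fixed multilinear form in the vectors $\xi_l,\eta_l$ with $l\notin S$.

As $d\ge3$, each $\theta_j$ is a free parameter on some $\mathbb A_{il}$, so (3.4) gives $\kappa_j=0$. Thus $\widetilde Q(x,x')$ is multi-affine in $G_1,\dots,G_d$, and it vanishes whenever two of them vanish. Hence
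$$\widetilde Q(x,x')=C_0\prod_lG_l+\sum_iC_i\prod_{l\ne i}G_l .$$
Comparing the terms of degrees $d$ and $d-1$ in the $\theta_l$ gives
$$C_0=Q_{[d]},\qquad C_i=Q_{\{i\}^c}(\xi_i,\eta_i)-C_0\langle\xi_i,\eta_i\rangle .$$
So $C_0$ is a constant, and $C_i$ is a fixed bilinear form in $(\xi_i,\eta_i)$.

Setting all $\theta_l=0$ now gives $Q(p(\xi),p(\eta))=\langle g\,p(\xi),p(\eta)\rangle$, for some $g\in\mathfrak l$ independent of $\xi$ and $\eta$. By Lemma 10, this identity holds on $H_T\times H_T$. Since $Q$ is symmetric, we may replace $g$ by its symmetric part. □

## 4. $r$-singular values

**Theorem 12.** *For every $d\ge3$ and $0<\delta<1$ there are $n_0$ and $\varepsilon>0$ with the following property. Let the format be $\delta$-balanced with $n\ge n_0$, let $2\le r\le\varepsilon n^{d-1}$, and let $T$ be general. Then the polynomials of degree at most two on $H_T$ that vanish on $Z_r(T)$ are exactly*
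$$y\mapsto\langle gy,\,y-T\rangle,\qquad g\in\mathfrak s .$$
*In particular, $Z_r(T)$ spans $H_T$, and no nonzero quadratic form on $H_T$ vanishes on it.*

*Proof. Step 1: a block diagonal tensor.* Take $\lfloor\delta^2n/(2d)\rfloor$ scalar blocks. The remaining dimensions $n_i'$ satisfy
$$n_i'\ge\delta n/2,\qquad\sum_{l\ne i}n_l'-n_i'\ge\delta^2n/2 .$$
Put $b=\lceil4d/\delta^2\rceil$, and divide each $n_i'$ as evenly as possible among $\lfloor n/b\rfloor$ further blocks. Their formats satisfy the hypotheses of Theorem 4 and belong to a finite list depending only on $d$ and $\delta$. Fix one block for each format in the list.

Let $T^0$ be the resulting direct sum, and put $H=H_{T^0}$. For a set $I$ of blocks, write $T^I$ for their sum and $H^I\subset H$ for its critical space.

Let $k$ be large enough for Proposition 11 to apply to every sum of at most $3d+1$ blocks. It depends only on $d$ and $\delta$. Among the scalar blocks, set aside the following disjoint sets:

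- a *core* of $d+1$ blocks;
- a *supply* of $k+2d$ blocks;
- $2d+1$ *reservoirs*, each of $da$ blocks, where $a$ is at least a positive constant times $n$.

Call $I$ *small* if it consists of the core and at most $2d$ other blocks. For each small $I$, choose a set $K(I)$ of $k$ supply blocks disjoint from $I$. Some reservoir is disjoint from $I\cup K(I)$.

*Step 2: from rank two to rank $r$.* Split each reservoir into $d$ sets of size $a$, and let $A_i\subset V_i$ be the coordinate subspace given by the $i$-th set.

By [1, Theorem 5.2], the tangent spaces at up to $a^{d-1}/d-a$ general decomposable tensors of $\otimes_iA_i$ are linearly independent. Choose $\varepsilon$ so that $r-2$ is below this bound. Let $U$ be a sum of $r-2$ general real decomposable tensors in $\otimes_iA_i$. Its terms form a regular critical tuple of $U$, because the residual is zero and the Hessian is positive definite. By Lemma 5, they remain regular in the whole space of the reservoir.

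The diagonal tensor $D$ of the reservoir is orthogonal to the tangent spaces at these terms, since the $A_i$ use disjoint coordinates. The tuple is therefore critical for $U+sD$ for all $s$, and regular for all but finitely many $s$. After scaling, $tU\in Z_{r-2}(D+tU)$ for small $t\ne0$. When $r=2$, we take $U=0$ and the empty tuple.

Let $T(t)$ be obtained from $T^0$ by adding $tU$ in every reservoir, and put
$$Y=\bigcup_{I\text{ small}}Z_2\big(T^{I\cup K(I)}\big)\subset H .$$
Take a point of $Y$, and a reservoir disjoint from the corresponding $I\cup K(I)$. By Lemma 5 and persistence, the point deforms to a regular critical pair of the summand of $T(t)$ outside that reservoir. Lemma 5 allows us to add the tuple with sum $tU$. So every point of the finite set $Y$ is a limit, as $t\to0$, of points of $Z_r(T(t))$.

*Step 3: the equations of $Y$.* Let $F$ be a polynomial of degree at most two that vanishes on $Y$, with quadratic part $Q$. For each small $I$, Proposition 11 gives a symmetric $g^I$ such that $Q=\langle g^I\cdot,\cdot\rangle$ on $H^I$. We show that these operators can be glued.

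Let $u,v\in V_i$ each be supported on one block of $I$. Choose distinct core blocks $j_l$, for $l\ne i$, different from the blocks of $u$ and $v$. The tensors $h_u=u\otimes\bigotimes_{l\ne i}e_{j_l}$ and $h_v$ lie in $H^I$, because their factors lie in $d$ different blocks. We have
$$Q(h_u,h_v)=\langle g^I_iu,v\rangle+\langle u,v\rangle\sum_{l\ne i}(g^I_l)_{j_lj_l}. \tag{4.1}$$
Taking $u=v$ in the core shows that $Q$ determines the diagonal core entries of the $g_i^I$, up to adding scalars with sum zero. Such scalars do not change the operator $g^I$, so we may assume that these entries are independent of $I$. Then (4.1) shows that every entry is independent of $I$. Hence the $g^I$ are the compressions of a single $g\in\mathfrak s$.

By Lemma 10, $H$ is a sum of subspaces supported on at most $d$ blocks each, and any two of these lie in a common $H^I$. Thus $Q=\langle g\,\cdot,\cdot\rangle$ on $H$.

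By Proposition 11(1) and (1.1), the function $F(y)-\langle gy,y-T^0\rangle$ is then a linear form on $H$. It vanishes at $p(\xi)$ whenever $\nu(\xi)\ne0$ and $\xi$ is supported on at most $2d$ blocks.

Suppose that $\nu(\xi)=0$ and that $\xi$ is supported on at most $d$ blocks. Choose a scalar block $j$ outside its support. Then
$$p(\xi)=\frac1{|\Sigma|}\sum_{\tau\in\Sigma}p(\xi\oplus\tau)-e_j^{\otimes d},$$
and every solution on the right has $\nu=1$. So the linear form vanishes at $p(\xi)$ too, and by Lemma 10 it vanishes on $H$.

We conclude that the polynomials of degree at most two on $H$ vanishing on $Y$ form a space of dimension at most $\dim\mathfrak s$.

*Step 4: semicontinuity.* Since $\dim\mathfrak gT^0=c$, the space $H_T$ varies continuously near $T^0$. By Step 2, the same dimension bound holds for $Z_r(T(t))$ when $t\ne0$ is small. By persistence, it holds on a neighbourhood of such a $T(t)$. The condition is constructible, so it holds for general $T$.

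For general $T$ and nonzero $g\in\mathfrak s$, Lemma 7(1) gives $gT\notin\mathfrak gT$. The polynomial $\langle gy,y-T\rangle$ therefore has a nonzero linear part on $H_T$. These polynomials thus form a space of dimension $\dim\mathfrak s$, which must be the whole space of equations. It contains no nonzero quadratic form. In particular, it contains no square of a nonzero linear form, so $Z_r(T)$ spans $H_T$. □

We can now state the main result.

**Theorem 13.** *For every $d\ge3$ and $0<\delta<1$ there are $n_0$ and $\varepsilon>0$ with the following property. Let the format be $\delta$-balanced with $n\ge n_0$, let $2\le r\le\varepsilon n^{d-1}$, and let $T\in V$ be general. If $T'\in V$ is any tensor such that every regular $r$-singular value of $T$ is an $r$-singular value of $T'$, then $T'$ is equivalent to $T$.*

**Corollary 14.** *Under the hypotheses of Theorem 13 on the format and on $r$:*

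1. *If $T$ is a general real tensor, for instance a general nonnegative one, and $T'$ as in the theorem is real, then the equivalence can be realized by real orthogonal matrices and a permutation of factors.*
2. *The coefficients of $\varphi_r$ generate the field $\mathbb C(V)^{\mathbf G}$. In particular, for every $s$, the coefficients of $\varphi_s$ are rational functions of those of $\varphi_r$.*

*Proof.* The polynomial invariants of the compact real form of $\mathbf G$ separate its real orbits, and they are invariant under $\mathbf G$. This gives (1). The coefficients of $\varphi_r$ are rational invariants, and by Theorem 13 they separate general orbits. They therefore generate the field of invariants [13, Lemma 2.1]. □

**Remark 15.** The method does not apply to $r=1$, since decomposable tensors satisfy many quadratic equations. Some upper bound on $r$ is necessary: from the generic rank on, the only critical value of the distance to the secant variety is zero. We do not reach all subgeneric ranks. The threshold $n_0$ is not explicit, because of the stabilization argument in Proposition 11.

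## 5. Proof of Theorem 13

We first show that a local isometry of the orbit space comes from $\mathbf G$.

**Lemma 16.** *Assume that all $n_i\ge5$, and that $T$ and $T'$ satisfy the conclusions of Lemma 7. Let $\Phi$ be a holomorphic map defined near $T$, with $\Phi(T)=T'$. Suppose that for each $S$ near $T$ there is an isometry $A_S:H_S\to H_{\Phi(S)}$ such that*
$$\pi_{\Phi(S)}\circ d\Phi_S=A_S\circ\pi_S,$$
*and suppose that $A_TT=T'$. Then $T$ and $T'$ are equivalent.*

*Proof.* Write $H=H_T$ and $A=A_T$. The form $\gamma_S(v)=\langle\pi_Sv,\pi_Sv\rangle$ defines holomorphic Riemannian metrics on the local orbit spaces at $T$ and $T'$. By hypothesis, $\Phi$ induces an isometry between them.

For $h\in H$, the line $T+th$ is orthogonal to every orbit that it meets. It therefore projects to a geodesic. This standard fact about Riemannian submersions [10] is a local identity, and holds equally for holomorphic metrics. So the slices $T+H_T$ and $T'+H_{T'}$ give normal coordinates, in which the isometry is $T+h\mapsto T'+Ah$. Since $AT=T'$, we obtain
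$$\gamma_h(k)=\gamma_{Ah}(Ak)\qquad\text{for }h,k\in H,\ h\text{ near }T. \tag{5.1}$$

Define $\mu_h:H\to\mathfrak g^*$ by $\mu_h(k)(g)=\langle gh,k\rangle$, and put $\mathcal I_h(g,g')=\langle gh,g'h\rangle$. Then
$$\langle k,k\rangle-\gamma_h(k)=\mathcal I_h^{-1}\big(\mu_h(k),\mu_h(k)\big). \tag{5.2}$$
For general $h$, Lemma 7(2) says that $\mu_h$ is surjective. The radical of the quadratic form (5.2) is then $\ker\mu_h$, whose orthogonal complement in $H$ is $\pi_T(\mathfrak gh)$. Hence (5.1) gives
$$A\,\pi_T(\mathfrak gh)=\pi_{T'}(\mathfrak gAh).$$

Fix $g\in\mathfrak g$. By Lemma 7(2) for $T'$, the equation $A\pi_T(gh)=\pi_{T'}(\psi_h(g)Ah)$ defines $\psi_h(g)\in\mathfrak g$ as a regular function of $h$ outside a set of codimension two. This function extends to a polynomial on $H$. It is homogeneous of degree zero, hence constant. We obtain a linear automorphism $\psi$ of $\mathfrak g$ with
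$$\langle gh,k\rangle=\langle\psi(g)Ah,Ak\rangle\qquad(h,k\in H). \tag{5.3}$$
Substituting this into (5.1) and (5.2), and using the surjectivity of $\mu_h$, gives
$$\langle gh,g'h\rangle=\langle\psi(g)Ah,\psi(g')Ah\rangle\qquad(h\in H). \tag{5.4}$$

Extend $A$ to $V=H\oplus\mathfrak gT$ by $A(gT)=\psi(g)T'$. By (5.4) with $h=T$, this extension is orthogonal. Put $\tilde g=A^{-1}\psi(g)A$. We claim that $\tilde g=g$.

For $h\in H$, the expression $\langle gh,g'T\rangle$ is symmetric in $g,g'$, because $h$ is orthogonal to $[g,g']T$. The same holds at $T'$. Polarizing (5.4) therefore gives $\langle gh,g'T\rangle=\langle\tilde gh,g'T\rangle$. Together with (5.3), this shows that $\tilde g=g$ on $H$.

For $h,k\in H$ we have
$$\langle[g,g']h,k\rangle=\langle gh,g'k\rangle-\langle g'h,gk\rangle,$$
and the right side is unchanged when $g,g'$ are replaced by $\tilde g,\tilde g'$. By (5.3) and Lemma 7(2), it follows that $\psi([g,g'])=[\psi(g),\psi(g')]$.

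The operator $\Delta_g=\tilde g-g$ is skew-symmetric and vanishes on $H$. Moreover
$$\Delta_gg'T-\Delta_{g'}gT=\Delta_{[g,g']}T=0 .$$
The trilinear form $\langle\Delta_gg'T,g''T\rangle$ is thus symmetric in its first two arguments and skew-symmetric in its last two. It must be zero, so $\Delta_g=0$. This proves the claim.

Consequently $AgA^{-1}=\psi(g)$ for all $g\in\mathfrak g$. The automorphism $\psi$ permutes the simple ideals $\mathfrak{so}(n_i)$. As a module over the $i$-th ideal, $V$ is a sum of copies of $V_i$. So $\psi$ is induced by a permutation of factors of equal dimension and by isomorphisms between these factors. We may take the isomorphisms to be orthogonal, since the invariant form on $V_i$ is unique up to a scalar.

By Schur's lemma, $A$ differs from the resulting element of $\mathbf G$ by a scalar, and this scalar is $\pm1$. Hence $A\in\mathbf G$, and $T'=AT$. □

*Proof of Theorem 13.* For a fixed format and rank, the tensors $T$ for which the conclusion holds form a constructible set defined over $\mathbb Q$. We may therefore assume that the entries of $T$ are algebraically independent over $\mathbb Q$. Let $\mathcal U$ be a $\mathbf G$-invariant dense open set, defined over $\mathbb Q$, on which Lemma 7 and Theorem 12 hold. Then $T\in\mathcal U$.

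For each $y\in Z_r(T)$, choose a regular critical tuple of $T$ with sum $y$. Choose also a critical tuple of $T'$ whose sum $y'$ satisfies $\langle y',y'\rangle=\langle y,y\rangle$.

Consider the irreducible variety over $\overline{\mathbb Q}$ whose generic point consists of $T$, $T'$ and all these tuples. It is smooth at that point, and its projection to the first tensor is submersive there. A local holomorphic section gives a map $\Phi$ with $\Phi(T)=T'$, together with critical tuples of $S$ and $\Phi(S)$ whose sums satisfy
$$\langle y(S),y(S)\rangle=\langle y'(S),y'(S)\rangle .$$

Along any family of critical tuples we have $\langle S-y,dy\rangle=0$ and $\langle S,y\rangle=\langle y,y\rangle$. These imply $d\langle y,y\rangle=2\langle dS,y\rangle$. Differentiating the previous identity therefore gives
$$\langle v,y(S)\rangle=\langle d\Phi_S(v),y'(S)\rangle\qquad(v\in V). \tag{5.5}$$

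*The tensor $T'$ lies in $\mathcal U$.* Let $s$ be the dimension of the annihilator of $T'$ in $\mathfrak g$. The map $v\mapsto(\langle v,y'\rangle)_y$ vanishes on $\mathfrak gT'$. By (5.5) and Theorem 12, it has rank $N-c$ on the image of $d\Phi_T$. Hence
$$\dim\big(\mathfrak gT'+\operatorname{Im}d\Phi_T\big)\ge(c-s)+(N-c)=N-s .$$

Let $\mathcal A$ be any $\mathbf G$-invariant constructible set, defined over $\mathbb Q$, that contains $T'$. By the choice of the generic point, it contains $\Phi(S)$ for all $S$ near $T$. So $\dim\mathcal A\ge N-s$.

Suppose that $s>0$, and let $\rho$ be the largest value of $\rho(g)$ on the annihilator. By Lemma 6(1), $s\le3dn\rho$. Take for $\mathcal A$ the set of tensors annihilated by some $g\in\mathfrak g$ with $\rho(g)=\rho$. Lemma 6 gives $\dim\mathcal A\le N-\rho M+3dn\rho$. Hence $M\le6dn$, which is false for large $n$.

Thus $s=0$, and every such $\mathcal A$ has dimension $N$. In particular, $T'$ does not lie in the complement of $\mathcal U$.

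*The map $\Phi$ induces an isometry.* For $S$ near $T$, the points $y(S)$ span $H_S$, and no nonzero quadratic form on $H_S$ vanishes on them. By (5.5), the transpose of $d\Phi_S$ sends $y'(S)$ to $y(S)$. The points $y'(S)$ lie in $H_{\Phi(S)}$, which also has dimension $N-c$. So the transpose restricts to an isomorphism $H_{\Phi(S)}\to H_S$. Let $A_S$ be its inverse.

The quadratic form $\langle A_Sh,A_Sh\rangle-\langle h,h\rangle$ vanishes at every $y(S)$, and is therefore zero. Thus $A_S$ is an isometry, and (5.5) becomes $\pi_{\Phi(S)}\circ d\Phi_S=A_S\circ\pi_S$.

Finally, for every $y\in Z_r(T)$,
$$\langle A_TT,y'\rangle=\langle T,y\rangle=\langle y,y\rangle=\langle y',y'\rangle=\langle T',y'\rangle .$$
The points $y'$ span $H_{T'}$, so $A_TT=T'$. Lemma 16 now shows that $T$ and $T'$ are equivalent. □
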